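# Recovering a random walk in the quarter-plane from its invariant measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a homogeneous nearest-neighbour random walk in the quarter-plane is determined by its invariant measure, up to a common factor in its twelve jump probabilities. For non-singular, irreducible, positive recurrent walks we show that it is, with three possible exceptions: the measure has product form, the measure is a sum of three (possibly confluent) geometric terms, or all interior steps lie on one side of the diagonal. In each case we find the exact dimension of the space of parameters that solve the balance equations. Secondly, for walks with non-zero drift whose interior steps are not contained in a half-plane, we show that this space is determined by the invariant measure on a finite window that does not depend on the walk. Examples illustrate the results.

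## 1 Introduction

Many queueing systems with two nodes are random walks in the quarter-plane. Most work on these walks starts from the transition probabilities and looks for the invariant measure. In general this leads to a boundary value problem [9], but sometimes the measure is a finite sum of geometric terms $\rho^i\sigma^j$. Chen, Boucherie and Goseling showed that the terms of such a sum are pairwise-coupled [5] and gave an algorithm to detect it [6]. Adan and Dimitriou [1] found a class of walks that is solved by three terms.

The approximation scheme of [6] also goes in the opposite direction. It prescribes a sum of geometric terms and constructs a walk with this invariant measure, using the fact that rescaling all jump probabilities by one constant leaves the measure unchanged. This raises the question whether rescaling is the only way in which two homogeneous walks can share an invariant measure. Equivalently, do independent snapshots of the two queues reveal the dynamics, up to speed?

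For product forms the answer is known to be negative. Bayer and Boucherie [3] described the models that share a given product form, and Latouche and Miyazawa [11] characterized the two-dimensional walks that have one. Inverse problems have also been studied for probed queues [2], and inference from a stationary law has been studied for other Markov models [7, 10]. We know of no earlier answer for quarter-plane walks beyond product form.

The first contribution of this paper is an answer for non-singular walks. Given the invariant measure, the balance equations are linear in the twelve jump probabilities. We prove that their solution space has dimension 9 for a product form and 5 for a sum of three, possibly confluent, terms. For any other invariant measure the dimension is 2 if the interior steps lie on one side of the diagonal, and 1 otherwise. In particular, a finite sum of more than three terms determines its non-singular walk up to rescaling.

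The second contribution is that finitely many stationary probabilities suffice. Suppose that the drift is non-zero and that the interior steps are not contained in a half-plane. Then the balance equations inside $\{0,\dots,150\}^2$ have the same solutions as the infinite system. The number 150 is not optimized; the point is that it is the same for all these walks. The proof uses the classical cuts of the kernel curve [9] and a way of counting zeros that Petrov [12] introduced for elliptic integrals.

Section 2 describes the model. Sections 3 and 4 present the two results, Section 5 gives examples, and Section 6 discusses what remains open. The longer proofs are in the appendices.

## 2 Model and problem statement

We use the model of [5, 6]. A random walk $R$ on $S=\mathbb N_0^2$ moves as follows, where $s,t\in\{-1,0,1\}$.

- From $(i,j)$ with $i,j>0$ it jumps by $(s,t)\ne(0,0)$ with probability $p_{s,t}$.
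- From $(i,0)$ with $i>0$ it jumps by $(\pm1,0)$ with probability $h_{\pm1}$ and by $(s,1)$ with probability $p_{s,1}$.
- From $(0,j)$ with $j>0$ it jumps by $(0,\pm1)$ with probability $v_{\pm1}$ and by $(1,t)$ with probability $p_{1,t}$.
- From the origin it jumps by $(1,0)$, $(0,1)$, $(1,1)$ with probabilities $h_1$, $v_1$, $p_{1,1}$.

Otherwise it stays where it is. Let $\theta\in\mathbb R^{12}$ be the vector of these probabilities. A walk whose vector is a positive multiple of $\theta$ is a *rescaling* of $R$. The *steps* of $R$ are the $(s,t)\neq(0,0)$ with $p_{s,t}>0$, and its *drift* is $\sum p_{s,t}\cdot(s,t)$. We assume that $R$ is irreducible and positive recurrent, with invariant probability measure $m$.

Let $T$ be the sum of the eight $p_{s,t}$, and put
$$
\begin{aligned}
a(x)&=p_{1,-1}+p_{0,-1}x+p_{-1,-1}x^2, & b(x)&=p_{1,0}-Tx+p_{-1,0}x^2,\\
c(x)&=p_{1,1}+p_{0,1}x+p_{-1,1}x^2, & d(x)&=(x-1)(h_{-1}x-h_1)-c(1)x .
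\end{aligned}
$$
A tilde denotes the object obtained by exchanging the two coordinates. Define
$$
Q=\sum_{(s,t)\neq(0,0)} p_{s,t}\,(x^{1-s}y^{1-t}-xy)=a(x)y^2+b(x)y+c(x),
$$
$$
H=a(x)y+d(x),\qquad V=\tilde a(y)x+\tilde d(y).
$$
Polynomials act on functions $w$ on $S$ through the shifts $(xw)(i,j)=w(i+1,j)$ and $(yw)(i,j)=w(i,j+1)$. The balance equations at the states $(i+1,j+1)$, $(i+1,0)$ and $(0,j+1)$ are then
$$
(Qw)(i,j)=0,\qquad (Hw)(i,0)=0,\qquad (Vw)(0,j)=0,\qquad i,j\ge0. \tag{1}
$$
We call them the interior, horizontal and vertical equations. If $w$ satisfies the first two, then so does $gw$ for every polynomial $g(x)$.

These definitions make sense for any $\theta'\in\mathbb R^{12}$, and we write $Q',H',a',\dots$ for the resulting polynomials. The polynomial $Q'$ can be any real polynomial of degree at most two in each variable with $Q'(1,1)=0$. Given $Q'$, the polynomial $d'$ can be any real polynomial of degree at most two with $d'(1)=-c'(1)$, and likewise for $\tilde d'$. We always have
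$$
Q'(1,y)=(y-1)H'(1,y). \tag{2}
$$

Our problem is to determine the linear space
$$
\Theta(m)=\{\theta'\in\mathbb R^{12}: m \text{ satisfies (1) with } Q',H',V'\}.
$$
A walk has invariant measure $m$ exactly when its vector lies in $\Theta(m)$.

Throughout, $R$ is *non-singular* in the sense of [9]: $Q$ is irreducible over $\mathbb C$ and has degree two in each variable. Then $a,c,\tilde a,\tilde c$ are positive on $(0,\infty)$, and the steps span $\mathbb R^2$. The walks with which we compare $R$ may be singular.

## 3 Random walks that share an invariant measure

In this section we define the exceptional measures and walks, and then state the characterization.

### 3.1 Preliminaries

**Definition 1 (Rank).** The rank $N\le\infty$ of $m$ is the dimension of the space $M=\{fm: f\in\mathbb C[x,y]\}$ spanned by its shifts.

A sum of $N$ distinct geometric terms with non-zero coefficients has rank $N$, and rank one means product form. Lemma 6 will show that an invariant measure of rank three has the form
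$$
m(i,j)=\alpha_1\rho_1^i\sigma_1^j+\alpha_2\rho_2^i\sigma_1^j+\alpha_3\rho_2^i\sigma_2^j,\qquad \rho_k,\sigma_k\in(0,1). \tag{3}
$$
Here $\rho_1^i$ is replaced by $i\rho_2^i$ if $\rho_1=\rho_2$, and $\sigma_2^j$ by $j\sigma_1^j$ if $\sigma_1=\sigma_2$. We call these cases *confluent*.

**Definition 2 (One-sided walk).** The walk $R$ is one-sided if $p_{1,0}=p_{1,-1}=p_{0,-1}=0$ or $p_{0,1}=p_{-1,1}=p_{-1,0}=0$.

A non-singular walk cannot satisfy both conditions. We will use two standard facts.

**Lemma 1.** *If an irreducible walk has a non-zero summable solution of (1), then it is positive recurrent and the solution is a multiple of its invariant probability measure.*

*Proof.* Summing (1) gives the balance equation at the origin. So $w=wP$ for the transition matrix $P$. Since $|w|\le|w|P$ and both sides have the same sum, $|w|$ is a finite invariant measure. For real $w$, apply uniqueness to $|w|$ and $|w|+w$. Complex $w$ are split into real and imaginary parts. ∎

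**Lemma 2.** *If $|y|=1$, then $Q(\cdot,y)$ has at most one zero in $|x|<1$, counted with multiplicity. The same holds with $x$ and $y$ exchanged.*

*Proof.* By Rouché's theorem, $Q-\varepsilon xy$ has exactly one such zero for $\varepsilon>0$. Let $\varepsilon\to0$, noting that $Q(\cdot,y)\not\equiv0$. ∎

### 3.2 Characterization

The next theorem is proved in Appendix A.

**Theorem 1.** *Let $R$ be non-singular and let its invariant measure $m$ have rank $N$. Then*
$$
\dim\Theta(m)=\begin{cases}
9&\text{if } N=1,\\
5&\text{if } N=3,\\
2&\text{if } N\notin\{1,3\}\text{ and } R \text{ is one-sided},\\
1&\text{otherwise.}
\end{cases}
$$
*If $N=3$, an element of $\Theta(m)$ is determined by its eight interior entries. A one-sided walk has $N=1$ or $N=\infty$.*

**Corollary 1.** *Let $R$ be non-singular.*

1. *If $N\notin\{1,3\}$ and $R$ is not one-sided, then every walk with invariant measure $m$ is a rescaling of $R$. This holds in particular if $3<N<\infty$.*
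2. *If $N=1$, or $R$ is one-sided, or $N=3$ and all entries of $\theta$ are positive, then some walk with invariant measure $m$ is not a rescaling of $R$.*

*Proof.* Part 1 is immediate. If $N=1$ or $R$ is one-sided, then $m$ is geometric along an axis (Lemma 3), say $m(i,0)=m(0,0)\rho^i$. Adding $(\rho,1)$ to $(h_1,h_{-1})$ then preserves (1). If $N=3$ and $\theta$ is positive, all vectors of $\Theta(m)$ near $\theta$ are positive. In each case we scale the new vector down to obtain transition probabilities. ∎

## 4 Recovery from a finite window

In this section we replace (1) by a finite system. We need the following condition.

**Assumption A.** The drift is non-zero, and the steps are not contained in a closed half-plane bounded by a line through the origin.

Let $B(m)$ be the matrix with twelve columns that expresses the balance equations at the non-zero states of $\{0,\dots,149\}^2$ as $B(m)\theta'=0$. Its entries are linear in the values of $m$ on $\{0,\dots,150\}^2$.

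**Theorem 2.** *If $R$ is non-singular and satisfies Assumption A, then $\ker B(m)=\Theta(m)$. Hence every walk whose invariant measure is proportional to $m$ on $\{0,\dots,150\}^2$ has invariant measure $m$.*

The main step is that $m$ cannot obey a short recurrence along an axis for a long time and then stop. This is proved in Appendix B.

**Theorem 3.** *Let $R$ be non-singular and satisfy Assumption A, and let $g(x)$ be a real polynomial of degree at most 8. If $(gm)(i,0)=0$ for $0\le i\le136$, then $(gm)(i,0)=0$ for all $i\ge 0$.*

*Proof of Theorem 2.* Let $\theta'\in\ker B(m)$, so that $m$ satisfies (1) for $\theta'$ when $i,j\le148$. If $Q'$ is a multiple of $Q$, we subtract a multiple of $\theta$ to get $Q'=0$. Then $H'=d'(x)$ and $V'=\tilde d'(y)$. Theorem 3 and its mirror image give $\theta'\in\Theta(m)$.

Otherwise $Q$ and $Q'$ are coprime. Their resultant in $y$ is a non-zero polynomial $g(x)=uQ+u'Q'$ of degree at most 8, where $u'$ has degree at most 6 in $x$ and at most 1 in $y$. So $w=gm=u'Q'm$ vanishes for $i\le142$, $j\le147$. By Theorem 3, $w(\cdot,0)=0$.

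The function $w$ satisfies the interior and horizontal equations of $R$. Therefore, if its rows below row $j\ge1$ vanish, then $(aw)(\cdot,j)=0$, which is a recurrence of order at most two. By induction,
$$
w(0,j)=w(1,j)=0\ \text{ for all } j\le J\quad\Longrightarrow\quad w(\cdot,j)=0\ \text{ for all } j\le J. \tag{4}
$$
Thus $w$ vanishes on the rows $j\le147$. In the same way, $\tilde w=\tilde g(y)m$ vanishes on the columns $i\le147$.

It follows that $\tilde gw=g\tilde w$ vanishes on columns 0 and 1. So $w(0,\cdot)$ and $w(1,\cdot)$ satisfy a recurrence of order at most 8 with zero initial values, and they vanish. Now (4) gives $gm=0$, and similarly $\tilde gm=0$.

Hence $Q'm$, $H'm$ and $V'm$ are annihilated by both $g$ and $\tilde g$. The equations (1) for $\theta'$ hold for $i,j\le7$, and therefore for all $i,j$. ∎

Assumption A excludes one-sided walks, so Theorems 1 and 2 justify the following procedure.

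---

**The Recovery Algorithm**

Input: the exact values of $m$ on $\{0,\dots,150\}^2$, for a non-singular walk satisfying Assumption A.

**Step 1.** Compute $\ker B(m)$. Its dimension is 1, 5 or 9.

**Step 2.** If it is 1, output a non-negative generator. This is $\theta$ up to a positive factor.

**Step 3.** If it is 9 or 5, then $m$ is a product form or has the form (3), respectively. Output the kernel, which describes all walks with invariant measure $m$.

---

**Corollary 2.** *Let $R$ be non-singular and satisfy Assumption A, with $N\notin\{1,3\}$. Let $m_k$ be the empirical measure of $k$ independent samples from $m$. Let $\theta_k$ be a unit vector with non-negative sum that minimizes $\|B(m_k)\theta_k\|$. Then $\sqrt k\,(\theta_k-\theta/\|\theta\|)$ converges in law to a centred Gaussian vector.*

*Proof.* Zero is a simple eigenvalue of $B(m)^{\mathsf T}B(m)$. The eigenvector for the smallest eigenvalue is therefore smooth in the matrix near this point. Apply the central limit theorem and the delta method. ∎

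## 5 Examples

**Example 1 (Three terms).** Consider two walks that are symmetric in the two coordinates. Their jump probabilities, multiplied by 100, are as follows.

| | $p_{1,0}$ | $p_{-1,0}$ | $p_{1,-1}$ | $p_{1,1}$ | $p_{-1,-1}$ | $h_1$ | $h_{-1}$ |
|---|---|---|---|---|---|---|---|
| $R_1$ | 1 | 3 | 3 | 0 | 0 | 4 | 6 |
| $R_2$ | 0 | 0 | 15 | 1 | 9 | 15 | 21 |

The first has the steps of a Jackson network, while the second has only diagonal steps. For both, $Q(\frac13,\cdot)$ has the zeros $\frac12$ and $\frac13$, and $H(\frac12,\frac13)=d(\frac13)=0$. Substitution in (1) shows that both have the invariant measure
$$
m(i,j)=\tfrac8{21}\left(2^{-i}3^{-j}+3^{-i}2^{-j}-\tfrac32\,3^{-i-j}\right).
$$

**Example 2 (Tandem queue with server slow-down).** Let $p_{1,0}=h_1=\alpha$, $p_{-1,1}=\beta$, $p_{0,-1}=\gamma$ and $v_{-1}=\delta$ be positive, and let the other entries be zero. This family contains Example 5 of [6]. Assume positive recurrence. Then $\alpha<\beta$, and Assumption A holds.

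Since $Q-yH=x(\beta x-\gamma y)$, the only possible common zero of $Q$ and $H$ in $(0,1)^2$ is $(\rho_1,\sigma_1)=(\alpha/\beta,\alpha/\gamma)$. At this point $V=(1-\sigma_1)(\alpha-\delta\sigma_1)$, so $N=1$ requires $\delta=\gamma$. If $N=3$, Lemma 6 gives $(\rho_2,\sigma_2)=(\alpha/\gamma,\beta/\gamma)\in(0,1)^2$ and $V(\rho_2,\sigma_2)=0$. But $V(\rho_2,\sigma_2)=\delta\sigma_2(\sigma_2-1)\neq0$.

So for $\delta\ne\gamma$ the invariant measure determines the walk up to rescaling, among all walks of Section 2. For the ordinary tandem queue, $\delta=\gamma$, it does not.

**Example 3 (A one-sided walk).** Let $p_{1,1}=p_{-1,0}=h_1=v_1=0.1$, $p_{-1,-1}=0.2$, $h_{-1}=0.4$ and $v_{-1}\in[0.4,0.7]$, with the other entries zero. This walk is non-singular. It is positive recurrent because $i+j$ has negative drift outside the origin.

The polynomials $Q$ and $H$ have finitely many common zeros in $(0,1)^2$, and each is a zero of $V$ for only one value of $v_{-1}$. For all but finitely many $v_{-1}$ we therefore have $N=\infty$ and $\dim\Theta(m)=2$.

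## 6 Conclusion and discussion

We found the dimension of $\Theta(m)$ for every non-singular walk, and showed that a fixed finite window determines this space under Assumption A. For the scheme of [6], Theorem 1 describes the freedom in choosing a non-singular perturbed walk for a prescribed measure. With one term, the boundary can be varied while the interior is fixed. With three terms, the interior fixes the boundary. With any larger finite number of terms, only rescaling remains.

Several questions are not settled here. If $N=3$ and some entries of $\theta$ vanish, the existence of a second walk is a linear feasibility problem in $\Theta(m)$, for which we have no closed criterion. We have not treated singular $R$. We also do not know the smallest window in Theorem 2, or whether a uniform window exists without Assumption A.

## References

1. I.J.B.F. Adan and I. Dimitriou. A finite compensation procedure for a class of two-dimensional random walks. arXiv:2206.05031.
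2. F. Baccelli, B. Kauffmann and D. Veitch. Inverse problems in queueing theory and Internet probing. *Queueing Systems* 63, 2009.
3. N. Bayer and R.J. Boucherie. On the structure of the space of geometric product-form models. *Probab. Engrg. Inform. Sci.* 16, 2002.
4. A. Berman and R.J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences.* SIAM, 1994.
5. Y. Chen, R.J. Boucherie and J. Goseling. The invariant measure of random walks in the quarter-plane: representation in geometric terms. *Probab. Engrg. Inform. Sci.* 29, 2015.
6. Y. Chen, R.J. Boucherie and J. Goseling. Invariant measures and error bounds for random walks in the quarter-plane based on sums of geometric terms. arXiv:1502.07218.
7. S.L. Dettmer and J. Berg. Inferring the parameters of a Markov process from snapshots of the steady state. arXiv:1707.04114.
8. A.B. Dieker and J. Moriarty. Reflected Brownian motion in a wedge: sum-of-exponential stationary densities. *Electron. Commun. Probab.* 14, 2009.
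9. G. Fayolle, R. Iasnogorodski and V. Malyshev. *Random Walks in the Quarter-Plane.* Springer, 1999.
10. T.W. Grunberg and D. Del Vecchio. Identifiability of chemical reaction networks with intrinsic and extrinsic noise from stationary distributions. arXiv:2109.09943.
11. G. Latouche and M. Miyazawa. Product-form characterization for a two-dimensional reflecting random walk. *Queueing Systems* 77, 2014.
12. G.S. Petrov. The Chebyshev property of elliptic integrals. *Funct. Anal. Appl.* 22, 1988.

## Appendix A. Proof of Theorem 1

We first determine when $m$ is geometric along an axis.

**Lemma 3.** *If $p_{1,0}=p_{1,-1}=p_{0,-1}=0$, then $m(\cdot,0)$ is geometric. Conversely, if $m(\cdot,0)$ is geometric, then these three probabilities vanish or $N\le2$.*

*Proof.* Suppose that they vanish. For $k\ge1$, the set $D_k=\{i-j\ge k\}$ can be entered only by the jump from $(k-1,0)$ to $(k,0)$. Decomposing the stationary walk at its last entrance gives
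$$
m(k,0)=m(k-1,0)\,h_1G_k,
$$
where $G_k$ is the expected number of visits to $(k,0)$, starting there, before leaving $D_k$. Since $D_k$ avoids the vertical axis, $G_k$ does not depend on $k$.

Conversely, let $m(i,0)=m(0,0)\rho^i$ and put $w=(x-\rho)m$. If $w=0$, then $x-\rho$ and $Q(\rho,y)$ annihilate $m$, so $N\le2$. Assume $w\ne0$. We have $Qw=0$ and $w(\cdot,0)=0$, and the horizontal equations give $(aw)(\cdot,1)=0$. For $|z|\le1$, the functions $f_i(z)=\sum_jw(i,j)z^j$ therefore satisfy
$$
\alpha f_{i+2}+\beta f_{i+1}+\gamma f_i=0,\qquad\text{where}\quad \alpha(z)x^2+\beta(z)x+\gamma(z)=z^2Q(x,1/z).
$$
Explicitly,
$$
\alpha=p_{-1,-1}+p_{-1,0}z+p_{-1,1}z^2,\quad \beta=p_{0,-1}-Tz+p_{0,1}z^2,\quad \gamma=p_{1,-1}+p_{1,0}z+p_{1,1}z^2 .
$$

Let $|z|=1$ and $\alpha(z)\gamma(z)\neq0$. Since $f_i(z)\to0$, Lemma 2 shows that $f_1(z)=rf_0(z)$ for a zero $r$ of $Q(\cdot,1/z)$. Hence $\alpha f_1^2+\beta f_0f_1+\gamma f_0^2$ vanishes on the unit circle, and so in the disc. This gives
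$$
(\beta^2-4\alpha\gamma)f_0^2=(2\alpha f_1+\beta f_0)^2 .
$$
If $f_0\equiv0$, then $f_1\equiv0$ and $w=0$. So $f_0\not\equiv0$, and since $w$ is real, $\beta^2\ge4\alpha\gamma$ on $(0,1)$.

In particular $\beta$ has no zero in $(0,1)$. As $\beta(1)<0$, this forces $p_{0,-1}=0$. Then $\alpha\gamma=O(z^2)$, that is,
$$
p_{-1,-1}p_{1,-1}=0,\qquad p_{-1,-1}p_{1,0}+p_{-1,0}p_{1,-1}=0.
$$
If $p_{-1,-1}=0$, then $a$ is a non-zero constant, and induction over the rows gives $w=0$. So $p_{-1,-1}>0$, and $p_{1,-1}=p_{1,0}=0$. ∎

**In Lemmas 4–7 we assume $N<\infty$.** Let $I=\{f:fm=0\}$ and $\mathcal A=\mathbb C[x,y]/I$, so that $f\mapsto fm$ identifies $\mathcal A$ with $M$. Let $\Gamma\subset\mathbb C^2$ be the zero set of $I$. It is also the set of joint eigenvalues of the two shifts on $M$, and $Q$ vanishes on it.

The splitting argument in the next proof is taken from [5, Theorem 4].

**Lemma 4.** *We have $\Gamma\subset(0,1)^2$.*

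*Proof.* The elements of $M$ are summable, so both shifts have spectral radius less than one.

We use the following form of the Perron–Frobenius theorem [4, Chapter 1]. A linear map that preserves a closed, pointed convex cone with non-empty interior has an eigenvector in the cone for its spectral radius. Apply this to $x$ and the cone of non-negative functions in the real span of the shifts of $m$. The spectral radius $r$ is positive, since $m>0$. Apply it again to $y$, on the span of the non-negative $w\in M$ with $xw=rw$. We obtain $(r,\sigma)\in\Gamma$ with $\sigma\ge0$. Since $Q(r,0)=c(r)>0$, we have $\sigma>0$. So $\Gamma^+=\Gamma\cap(0,1)^2$ is not empty.

For $\rho>0$, the two zeros of $Q(\rho,\cdot)$ have the positive product $c(\rho)/a(\rho)$, and likewise in the other variable. Hence no point of $\Gamma\setminus\Gamma^+$ shares a coordinate with a point of $\Gamma^+$. The spectral projection associated with $\Gamma^+$ is therefore a polynomial in $x$ alone, and also a polynomial in $y$ alone. So it maps $m$ to a solution of (1), which is non-zero because $m$ generates $M$. By Lemma 1 this solution is a multiple of $m$, and $\Gamma=\Gamma^+$. ∎

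Let $\mathcal A_x\subset\mathcal A$ be the subalgebra generated by $x$, and let $\mu(x)$ be the minimal polynomial of $x$. Let $e(x)$ be the monic polynomial of least degree with $eH=0$ in $\mathcal A$. It divides $\mu$. Define $\mathcal A_y$, $\tilde\mu(y)$ and $\tilde e(y)$ symmetrically.

The symmetric bilinear form $\langle f,g\rangle=(fgm)(0,0)$ is non-degenerate on $\mathcal A$. The function $fm$ always satisfies the interior equations. It satisfies the horizontal equations if and only if $f\perp H\mathcal A_x$, and the vertical ones if and only if $f\perp V\mathcal A_y$.

The next lemma is auxiliary. Its parity statement has a Brownian counterpart due to Dieker and Moriarty [8].

**Lemma 5.** *We have the orthogonal direct sum $\mathcal A=\mathcal A_x\oplus H\mathcal A_x$, and $\mathcal A_x\cap\mathcal A_x^\perp=0$. Moreover, for some $n\ge0$,*
$$
N=2n+1,\qquad \deg\mu=\deg\tilde\mu=n+1,\qquad \deg e=\deg\tilde e=n .
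$$

*Proof.* By Lemma 4, $a$ is invertible in $\mathcal A_x$. Since $Q=0$ in $\mathcal A$, we get $\mathcal A=\mathcal A_x+y\mathcal A_x=\mathcal A_x+H\mathcal A_x$. The horizontal equations for $m$ say that the last two summands are orthogonal. The first two claims follow from non-degeneracy.

Thus $N=\deg\mu+\deg e$. Put $k=\deg\mu-\deg e\ge0$, and define $\tilde k$ similarly. Both have the parity of $N$. The solutions of (1) in $M$ form a space of dimension at least
$$
N-\deg e-\deg\tilde e=(k+\tilde k)/2 .
$$
By Lemma 1, $k+\tilde k\le2$. By symmetry it remains to exclude $(k,\tilde k)=(0,0)$ and $(0,2)$.

Suppose that $k=\tilde k=0$. Comparing dimensions gives $I=(\mu,Q)=(\tilde\mu,Q)$. So $\Gamma$ contains every zero of $Q$ that shares a coordinate with one of its points. Take $(\rho,\sigma)\in\Gamma$ with $\rho\sigma$ maximal. Then $\rho$ is the larger zero of $Q(\cdot,\sigma)$ and $\sigma$ is the larger zero of $Q(\rho,\cdot)$. Both partial derivatives of $Q$ are therefore non-negative at $(\rho,\sigma)$.

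Now $Q/(xy)$ is a strictly convex function of $(\log x,\log y)$, because the steps span $\mathbb R^2$. It vanishes at $(\rho,\sigma)$ and has non-negative gradient there. Since $\rho,\sigma<1$, it is positive at $(1,1)$. This contradicts $Q(1,1)=0$.

Suppose that $(k,\tilde k)=(0,2)$. Increase $h_1$ by any amount and rescale, to obtain a new irreducible walk. Its horizontal equations impose at most $\deg\mu=N/2$ linear conditions on $M$. Its vertical equations impose $\deg\tilde e=N/2-1$. By Lemma 1 it has a positive invariant measure $w\in M$. The balance equation at $(i+1,0)$ gives
$$
\frac{w(i+1,0)}{w(i,0)}\ge\frac{h_1}{h_1+h_{-1}+c(1)} .
$$
For large $h_1$ the right side exceeds the spectral radius of $x$ on $M$, which is impossible. ∎

We next locate the two end points of the pairwise-coupled set of [6], in a way that allows confluent terms.

**Lemma 6.** *There are points $(\rho_1,\sigma_1),(\rho_2,\sigma_2)\in\Gamma$ with $H(\rho_1,\sigma_1)=V(\rho_2,\sigma_2)=0$ such that*
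$$
\mu=(x-\rho_1)e,\qquad \tilde\mu=(y-\sigma_2)\tilde e,\qquad (y-\sigma_1)e\in I,\qquad (x-\rho_2)\tilde e\in I .
$$
*If $n\ge1$, then $\tilde e(\sigma_1)=e(\rho_2)=0$, and*
$$
Q(x,\sigma_1)-(\sigma_1-1)H(x,\sigma_1)=\kappa\,(x-1)(x-\rho_1)\quad\text{with }\kappa\neq0. \tag{5}
$$
*If $n=1$, then $Q(\cdot,\sigma_1)$ has the zeros $\rho_1,\rho_2$, $Q(\rho_2,\cdot)$ has the zeros $\sigma_1,\sigma_2$, and (3) holds.*

*Proof.* Define $\rho_1$ by $\mu=(x-\rho_1)e$, and put $\sigma_1=-d(\rho_1)/a(\rho_1)$. In $\mathcal A$ we have $e\neq0$, $xe=\rho_1e$ and $0=eH=a(\rho_1)(y-\sigma_1)e$. So $(\rho_1,\sigma_1)\in\Gamma$. The second point is obtained symmetrically.

Let $n\ge1$. The polynomial $\tilde eV\in I$ vanishes at $(\rho_1,\sigma_1)$. If $V$ vanished there, then $\rho_1^i\sigma_1^j$ would solve (1), giving $N=1$. So $\tilde e(\sigma_1)=0$, and similarly $e(\rho_2)=0$.

As a $\mathbb C[y]$-module, $M$ is isomorphic to $\mathbb C[y]/(\tilde\mu)\oplus\mathbb C[y]/(\tilde e)$. Hence $M_1=\{w\in M:yw=\sigma_1w\}$ has dimension two.

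The left side of (5) has degree at most two. It vanishes at $\rho_1$, and at 1 by (2). This gives (5) for some $\kappa$. If $\kappa=0$, every $w\in M_1$ satisfies $(\sigma_1-1)Hw=Qw=0$. On $M_1$ the vertical equations reduce to the single condition $(Vw)(0,0)=0$. So $M_1$ contains a non-zero solution of (1), and $m\in M_1$. This contradicts $\deg\tilde\mu\ge2$.

Let $n=1$. Then $e=x-\rho_2$ and $\tilde e=y-\sigma_1$. Having dimension two, $M_1$ consists of all functions $\psi(i)\sigma_1^j$ annihilated by $Q(x,\sigma_1)$. So $Q(x,\sigma_1)$ divides $\mu$, and similarly $Q(\rho_2,y)$ divides $\tilde\mu$. Finally, (3) is the general function annihilated by $\mu$, $\tilde\mu$ and $(x-\rho_2)(y-\sigma_1)$. ∎

**Lemma 7.** *The dimension of $\Theta(m)$ is 9 if $n=0$, 5 if $n=1$, and 1 if $n\ge2$. If $n\ge1$, then $\theta'\mapsto Q'$ is injective on $\Theta(m)$.*

*Proof.* If $n=0$, the conditions on $\theta'$ are $Q'=H'=V'=0$ at $(\rho_1,\sigma_1)$. They are independent: the first is non-trivial, $h_1'$ occurs only in the second, and $v_1'$ only in the third.

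Let $n\ge1$. For $\theta'\in\mathbb R^{12}$, choose a real polynomial $\lambda(x)$ with $a'\equiv\lambda a\pmod\mu$. In $\mathcal A$ we have $H'-\lambda H=d'-\lambda d\in\mathcal A_x$. By Lemma 5, the horizontal equations $H'\perp\mathcal A_x$ are therefore equivalent to
$$
d'\equiv\lambda d\pmod\mu. \tag{6}
$$
We also have $d'(1)=-c'(1)$ and $\mu(1)\neq0$. For given $Q'$, these conditions admit at most one $d'$ of degree at most two, and exactly one if $n=1$. The same holds for $\tilde d'$. This proves injectivity.

For $n=1$, it identifies $\Theta(m)$ with the real $Q'\in I$ of degree at most two in each variable that vanish at $(1,1)$. The monomials $1,x,y,xy$ span $\mathcal A$, so $Q'\in I$ imposes three independent conditions on nine coefficients. The condition at $(1,1)$ is a fourth, because $\mu\in I$ and $\mu(1)\ne0$. Hence the dimension is 5.

Now let $n\ge2$ and $\theta'\in\Theta(m)$. Put $\beta=b'-\lambda b$ and $\gamma=c'-\lambda c$. In $\mathcal A$ we have $0=Q'-\lambda Q=\beta y+\gamma$, and so
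$$
\beta H=\beta d-a\gamma\in H\mathcal A_x\cap\mathcal A_x=0 .
$$
Thus $e$ divides $\beta$. By Lemma 6, $\beta y=\sigma_1\beta$ in $\mathcal A$, so $\mu$ divides $\sigma_1\beta+\gamma$. We have shown that
$$
Q'\equiv\lambda Q\pmod e,\qquad Q'(x,\sigma_1)\equiv\lambda Q(x,\sigma_1)\pmod\mu. \tag{7}
$$

Consider the polynomial $Q'(x,\sigma_1)-(\sigma_1-1)H'(x,\sigma_1)$. By (5), (6) and (7), it is congruent modulo $\mu$ to $\lambda\kappa(x-1)(x-\rho_1)$. In particular it vanishes at $\rho_1$. It also vanishes at 1, by (2), and has degree at most two. So it equals $\kappa'(x-1)(x-\rho_1)$ for a constant $\kappa'$. Cancelling $x-\rho_1$ and using $e(1)\ne0$, we find
$$
\lambda\equiv\tau\pmod e,\qquad\text{where }\tau=\kappa'/\kappa\text{ is constant}.
$$

By (7), $e$ divides $Q'-\tau Q$. Since $\deg e\ge2$, the quotient does not depend on $x$. Together with the symmetric argument, this gives
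$$
Q'-\tau Q=e(x)\varphi(y),\qquad Q'-\tilde\tau Q=\tilde e(y)\tilde\varphi(x). \tag{8}
$$
In $\mathcal A$ we have $0=e\,\varphi(y)=\varphi(\sigma_1)e$, so $\varphi(\sigma_1)=0$. Also $\tilde e(\sigma_1)=0$. Setting $y=\sigma_1$ in (8) yields $\tau=\tilde\tau$.

Evaluation at $(1,1)$ gives $\varphi(1)=0$. Setting $y=1$ in (8) then gives $\tilde e(1)\tilde\varphi=0$, so $\tilde\varphi=0$. Hence $Q'=\tau Q$, and $\theta'=\tau\theta$ by injectivity. ∎

*Proof of Theorem 1.* First let $N$ be arbitrary, and consider $\theta'$ with $Q'=0$. Then $H'=(x-1)(h'_{-1}x-h'_1)$. Since $m(i,0)\to0$, the horizontal equations are equivalent to
$$
h'_{-1}m(i+1,0)=h'_1m(i,0),\qquad i\ge0.
$$
The solutions $(h_1',h_{-1}')$ form a line if $m(\cdot,0)$ is geometric, and are trivial otherwise. So the dimension of $\{\theta'\in\Theta(m):Q'=0\}$ equals the number of axes along which $m$ is geometric.

For finite $N$, Lemmas 5 and 7 give the stated dimensions. By injectivity and Lemma 3, $R$ is not one-sided when $1<N<\infty$.

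Let $N=\infty$ and $\theta'\in\Theta(m)$. If $Q'$ were not a multiple of $Q$, the two would be coprime. Their resultants in $x$ and in $y$ would then annihilate $m$, making $N$ finite. Hence
$$
\Theta(m)=\mathbb R\theta\oplus\{\theta'\in\Theta(m):Q'=0\}.
$$
By Lemma 3, the second summand has dimension one if $R$ is one-sided, and zero otherwise. ∎

## Appendix B. Proof of Theorem 3

Assumption A holds throughout this appendix. Let $\mathcal C$ be the closure of $\{Q=0\}$ in $\mathbb P^1(\mathbb C)\times\mathbb P^1(\mathbb C)$. Let $\xi$ exchange the two points of $\mathcal C$ with the same $x$, and let $\eta$ exchange those with the same $y$.

We first construct the domain in which zeros will be counted. Its geometry is classical [9, Chapters 2 and 5]; we prove the exact form that we need.

**Lemma 8.** *The curve $\mathcal C$ is smooth and contains a connected open set $\Omega$ with the following properties.*

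1. *The boundary of $\Omega$ consists of one or both of two disjoint analytic Jordan curves $L$ and $\tilde L$, and $\Omega$ lies on one side of each. On $L$ the coordinate $x$ is real or infinite and $|x|\ge1$. On $\tilde L$ the same holds for $y$, and $\eta$ acts as complex conjugation.*
2. *Apart from finitely many points with $|x|=|y|=1$, every point of $\overline\Omega$ has $|x|>1$ or $|y|>1$.*
3. *The closure $\overline\Omega$ contains a point with $x=\infty$.*

*Proof.* Since the drift is non-zero, there are positive points $(r,r')$ arbitrarily close to $(1,1)$ with $Q(r,r')<0$. For such $r$ we have $-b(r)>2\sqrt{a(r)c(r)}$. For $0<\tau\le1$ put $\Delta_\tau=b^2-4\tau ac$. Then $\Delta_\tau(r)>0$. Also $\Delta_\tau(-r)>0$, because $|b(-r)|\ge|b(r)|$ and $|a(-r)c(-r)|\le a(r)c(r)$.

As a quadratic form, $b$ has a zero $\beta_1\in[0,r)$ and a zero $\beta_2\in(r,\infty]$. If $\beta_1>0$, then $\Delta_\tau(\beta_1)<0$. If $\beta_1=0$, then $p_{1,0}=0$. In that case $ac$ vanishes at 0 to order at most one, since otherwise the steps would lie in one of the half-planes $s\le0$, $s+t\le0$, $s\le t$. So $\Delta_\tau<0$ just to the right of 0. In the same way, $\Delta_\tau$ is negative somewhere in $(r,\infty)$.

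As a quartic form, $\Delta_\tau$ therefore has four simple zeros, all on the real projective line. For $\tau=1$ this shows that $\mathcal C$ is smooth. It also shows that $\{\Delta_1\le0\}$ consists of two disjoint arcs. The inner arc $[x_1,x_2]$ satisfies $x_1\le\beta_1<x_2<r$. The outer arc contains $\beta_2$ and lies in $|x|>r$. Letting $r\to1$, we see that it lies in $|x|\ge1$. The preimages of these arcs in $\mathcal C$ are analytic Jordan curves, which we call $L_0$ and $L$, respectively. On both, $\xi$ is complex conjugation.

Define $\tilde L_0$ and $\tilde L$ symmetrically. The four curves are disjoint. Indeed, a point on a curve of each kind would be real, hence fixed by both $\xi$ and $\eta$, hence singular.

Let $q=y/(y\circ\xi)$ and $\tilde q=x/(x\circ\eta)$. Since $(q+1)^2/q=b^2/(ac)$, we have $|q|=1$ exactly when the rational function $b^2/(4ac)$ takes a value in $[0,1]$. The zeros of $b$ and of every $\Delta_\tau$ are real, so this happens exactly on $L_0\cup L$. The function $\log|q|$ is harmonic near these curves and therefore changes sign across them. The same holds for $\tilde q$. Put
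$$
\Omega'=\{|q|>1,\ |\tilde q|>1\}.
$$

We show that the inner curves avoid $\overline{\Omega'}$. The point $(x_2,y_*)$ of $L_0$ has $y_*>0$, because $b(x_2)<0$. Its image $(x',y_*)$ under $\eta$ has $x'>0$, because $x_2x'=\tilde c(y_*)/\tilde a(y_*)$. So $b(x')<0$ and $\Delta_1(x')\ge0$, which force $x'\ge x_2$. Thus $|\tilde q|\le1$ at one point of $L_0$. By disjointness and connectedness, $|\tilde q|<1$ on all of $L_0$. Similarly $|q|<1$ on $\tilde L_0$. Each of $L$ and $\tilde L$ is either contained in $\partial\Omega'$ or disjoint from it, again by disjointness. So every component of $\Omega'$ has property 1.

On $\overline{\Omega'}$, Lemma 2 shows that $|x|=1$ implies $|y|\ge1$, and that $|y|=1$ implies $|x|\ge1$. Consider the open set $\Omega'\cap\{|x|<1,|y|<1\}$. By property 1, each of its boundary points has a coordinate of modulus one, and therefore has $|x|=|y|=1$. There are only finitely many such points on $\mathcal C$, since they satisfy $x^sy^t=1$ for every step $(s,t)$. An open subset of $\mathcal C$ with finite boundary is empty or has finite complement. So this set is empty, and property 2 follows.

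Finally, one of the points with $x=\infty$ has $|q|\ge1$, and it also has $|\tilde q|\ge1$. At most one of these is an equality, so the point lies in $\overline{\Omega'}$. Let $\Omega$ be a component of $\Omega'$ whose closure contains it. ∎

*Proof of Theorem 3.* We may assume $g\ne0$. For $|x|,|y|\ge1$ let
$$
U(x)=\sum_{i\ge0}m(i,0)x^{-i},\qquad \tilde U(y)=\sum_{j\ge0}m(0,j)y^{-j}.
$$
Multiply the balance equation at $(i,j)$ by $x^{1-i}y^{1-j}$ and sum over $S$. On $\mathcal C\cap\{|x|,|y|\ge1\}$ the interior terms cancel, which leaves
$$
k_1U+k_2\tilde U+k_0=0,\qquad k_1=y\,d(x)+c(x),\qquad k_2=x\,\tilde d(y)+\tilde c(y). \tag{9}
$$
Here $k_0$ is a real polynomial of degree at most two in each variable. Neither $k_1$ nor $k_2$ vanishes identically on $\mathcal C$, since each is non-zero and has degree at most one in one of the variables.

Let $P(x)$ be the part of $g(x)U(x)$ with positive powers of $x$, and put
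$$
W=x^{-8}(gU-P)=\sum_{i\ge0}(gm)(i,0)\,x^{-i-8}. \tag{10}
$$
By hypothesis, $W$ vanishes to order at least 145 at $x=\infty$. We suppose that $W\not\equiv0$ and derive a contradiction.

*Continuation and poles.* By (9),
$$
W=G\,(\tilde U+F),\qquad G=-\frac{gk_2}{x^8k_1},\qquad F=\frac{gk_0+Pk_1}{gk_2}. \tag{11}
$$
Formulas (10) and (11) define one meromorphic function on $\mathcal C\cap(\{|x|>1\}\cup\{|y|>1\})$.

Regard the numerators and denominators in (11) as forms of bidegree $(10,2)$. Such a form, unless it vanishes on all of $\mathcal C$, has $2\cdot10+2\cdot2=24$ zeros there. Hence $F$ and $G$ have degree at most 24. The poles of $W$ are bounded by the zero divisor of the form $x^8k_1$, which has degree 24.

Near each exceptional point in part 2 of Lemma 8, $k_1W$ is bounded, because $U$ and $\tilde U$ are. If the point lies in $\Omega$, it is at worst a pole. If it lies on $L$, then $W$ is real on the neighbouring part of $L$, and Schwarz reflection extends $W$ meromorphically from $\Omega$ across the point. If it lies on $\tilde L$, the same argument applies to $W/G-F$, which is real on $\tilde L$ and grows at most like a pole. So $W$ is meromorphic on $\overline\Omega$, with at most 24 poles counted with multiplicity.

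*The argument principle.* Counting zeros and poles on the boundary with weight one half, we have
$$
\frac1{2\pi}\int_{\partial\Omega}\operatorname{Im}\frac{dW}{W}
=\sum_{\Omega}\operatorname{ord}W+\frac12\sum_{\partial\Omega}\operatorname{ord}W\ \ge\ \frac{145}2-24\ >\ 48. \tag{12}
$$
The integral is taken over the arcs between the zeros and poles. The first inequality uses part 3 of Lemma 8.

We now bound the left side, following Petrov's method [12]. The curve $L$ contributes nothing, since $W$ is real on it.

On $\tilde L$ we have $\overline F=F\circ\eta$. Two distinct maps from $\mathcal C$ to $\mathbb P^1$ of degree at most 24 agree at no more than 48 points. So $F$ is real or infinite either on all of $\tilde L$ or at no more than 48 of its points. Recall that $\tilde U$ is real on $\tilde L$. In the first case, $\tilde U+F$ contributes nothing to the integral. In the second case, $\tilde U+F$ stays in an open half-plane on each arc between those points, so its argument changes by at most $\pi$ on each arc. If there are no such points, the total change is zero.

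Thus $\tilde U+F$ contributes at most $48\pi$ to the integral. The same reasoning shows that $G$ contributes at most $48\pi$. By (11), the left side of (12) is at most 48, which is a contradiction. Hence $W\equiv0$, and (10) gives the theorem. ∎
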